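\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Exact Worst-Case Bounds for the Empirical Process\\ of Pairwise Gaussian Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou bounded the expected Kolmogorov distance of $n$ correlated standard Gaussian variables by $16\delta^{1/3}$, where $\delta$ is the average absolute entry of the correlation matrix. His proof needs only that each pair of variables is Gaussian. We determine how far his results can be improved under this pairwise hypothesis. The largest expected distance is $\frac{1}{2\pi}\sqrt\delta\ln\frac1\delta+O(\sqrt\delta)$. For standard Gaussian vectors in a fixed dimension $d$, it is asymptotic to $\frac{1}{d!}\sqrt\delta\,(\frac{1}{2\pi}\ln\frac1\delta)^d$ as $\delta\to0$. We also find the asymptotically exact worst-case tail, the best constant for each periodic smoothing kernel, and two sharp integral tests for almost sure behavior. The examples giving the lower bounds are pairwise Gaussian, and most of them are pairwise independent. They are not jointly Gaussian.
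\end{abstract}

\section{Introduction}

The Kolmogorov distance $D_n$ between an empirical distribution function and its mean is a basic object of empirical process theory. For independent observations it has order $n^{-1/2}$ and a sub-Gaussian tail \cite{DKW}. For dependent observations, its size depends on how much is assumed about the joint law.\\

Correlated standard Gaussian variables have received particular attention \cite{DT,DR,AS}. The usual tool is the basis $(h_k)$ of normalized Hermite polynomials. If $(X,Y)$ is a standard Gaussian pair with correlation $\rho$, then
\begin{equation}\label{hermite}
\E h_k(X)h_{k'}(Y)=\rho^k\,\one(k=k').
\end{equation}
Let $\Delta(n)$ be the sum of the absolute off-diagonal correlations of the first $n$ variables, and let $\delta=(n+\Delta(n))/n^2$. Hou \cite{Hou} proved a bound of order $\sqrt\delta$ for a smoothed empirical process. He deduced that $\E D_n\le16\delta^{1/3}$, and that $D_n\to0$ almost surely if $\Delta(n)=O(n^2(\ln n)^{-3-\epsilon})$. Huo and Shimizu \cite[Lemma 5.2]{HS} improved the bound on $\E D_n$ to $O(\sqrt\delta\,(\ln\frac1\delta)^{3/2})$. In both papers the dependence enters only through Eq.~\eqref{hermite}. Hou closes by proposing this as a general framework, in which only the laws of pairs have to be examined.\\

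In this paper we find the exact limits of that framework, including the leading constants, in every fixed dimension $d$. The order $\sqrt\delta\,(\ln\frac1\delta)^d$ of our upper bound can be read off from the Erd\H{o}s--Tur\'an--Koksma inequality \cite{DTi}. The sharp constant needs more care, because only the frequencies $k$ in a hyperbolic cross $|k_1\cdots k_d|\lesssim\delta^{-1/2}$ contribute. This is the source of the factor $1/d!$. Our main task is the lower bound. We construct samples that are exactly pairwise independent, and whose empirical Fourier coefficients on this cross have almost the largest permitted size and aligned phases.\\

The closest earlier example that we know is due to Narayanan \cite{Nar}. In the spirit of Menshov's example for orthogonal series, he built a random walk with pairwise independent $\pm1$ steps whose expected maximum has order $\sqrt n\ln n$. He rotates a biased walk at random and cancels the correlations by mixing with other laws, and we use both ideas. His mixing loses a constant factor. To avoid this loss, we first remove almost all sampling noise from the relevant frequencies by a feedback rule, so that the correcting laws need only vanishing weight. Related feedback rules were used to make discrepancy small in \cite{DFGR,ALS}. In the positive direction, Suzuki \cite{Suz} showed that $k$-wise independence with $k$ logarithmic in $n$ recovers the discrepancy bound of independent points.\\

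Section \ref{main} states the results. Section \ref{fsb} contains the finite sample upper bound and the construction. Section \ref{proofs} derives the theorems from them, and Section \ref{disc} discusses their scope.\\

\noindent\textbf{Notation:} $\Phi$ is the standard Gaussian distribution function, applied to vectors coordinatewise, and $\sN=\{1,2,\dots\}$. We identify the torus $\sT^d$ with $[0,1)^d$. Integrals and norms $\|g\|_2$ refer to Lebesgue measure $\lambda$, and test functions are Borel and may be complex. We put $e(s)=e^{2\pi is}$, $e_k(x)=e(k\cdot x)$, $\widehat g(k)=\int ge_{-k}$ and $P_\Lambda g=\sum_{k\in\Lambda}\widehat g(k)e_k$. For a random variable, $\|Y\|_\PP=(\E|Y|^2)^{1/2}$. Constants $c,C>0$ depend only on the dimension. For small $y>0$ we write
\[
A_d(y)=\frac1{d!}\Big(\frac1\pi\ln\frac1y\Big)^d,\qquad \varrho_1(y)=1,\qquad \varrho_d(y)=\Big(\ln\frac1y\Big)^{d-1}\ln\ln\frac1y\quad(d\ge2).
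\]

\section{Main Results}\label{main}

We first isolate the hypothesis that the proofs in \cite{Hou,HS} use. The dimension $d$ is fixed throughout, and those papers treat $d=1$.

\begin{defi}
A finite or infinite sequence of random vectors $X_i\sim\mathcal N(0,I_d)$ is \textbf{pairwise Gaussian} if every pair $(X_i,X_j)$ has a Gaussian law, possibly degenerate.
\end{defi}

Every pairwise independent sequence of standard Gaussian vectors is pairwise Gaussian. We put $U_i=\Phi(X_i)$ and
\[
\widehat F_n(t)=\frac1n\sum_{i=1}^n\one(U_i\le t),\qquad D_n=\sup_{t\in[0,1]^d}|\widehat F_n(t)-t_1\cdots t_d|,
\]
where inequalities between vectors are coordinatewise. Dependence is measured by
\[
\rho_{ij}=\|\E X_iX_j^{\top}\|_{\rm op},\qquad\Delta(n)=\sum_{i,j\le n,\ i\ne j}\rho_{ij},\qquad\delta_n=\frac{n+\Delta(n)}{n^2}.
\]
Let $\cG_d(\delta)$ be the class of pairwise Gaussian sequences, of any finite length $n$, with $\delta_n\le\delta$.

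\begin{thm}\label{thmmean}
As $\delta\to0$,
\begin{equation}\label{mean}
\sup_{\cG_d(\delta)}\E D_n=\frac{\sqrt\delta}{d!}\Big(\frac1{2\pi}\ln\frac1\delta\Big)^d+O\big(\sqrt\delta\,\varrho_d(\delta)\big).
\end{equation}
As $x\downarrow0$, uniformly in $0<\delta\le1$,
\begin{equation}\label{tail}
\sup_{\cG_d(\delta)}\PP(D_n\ge x)=(1+o(1))\min\Big\{1,\ \frac{\delta A_d(x)^2}{x^2}\Big\}.
\end{equation}
Both statements remain true if the suprema are restricted to pairwise independent sequences of length $n=\lceil1/\delta\rceil$.
\end{thm}

In particular, the largest expected Kolmogorov distance of $n$ pairwise independent uniform variables is
\[
\frac{\ln n}{2\pi\sqrt n}+O\Big(\frac1{\sqrt n}\Big).
\]

The smoothing lemma \cite[Lemma 2]{Hou} has no logarithm, but its constant involves the $L^2$ norm of the derivative of the kernel. For periodic kernels we can identify the best constant.

\begin{thm}\label{thmkernel}
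Let $\ell:\sT^d\to\sR$ be continuous, and let $\widehat Q_n(t)=\frac1n\sum_{i\le n}\ell(t-U_i)$. Then
\[
\sup\ \delta_n^{-1/2}\,\E\sup_t|\widehat Q_n(t)-\E\widehat Q_n(t)|=\sum_{k\ne0}|\widehat\ell(k)|\in[0,\infty],
\]
where the outer supremum is over all finite pairwise Gaussian sequences. Its value is the same over pairwise independent ones.
\end{thm}

We turn to almost sure convergence. Since $\Delta(n)$ is nondecreasing, we consider nondecreasing bounds on it.

\begin{thm}\label{thmas}
Let $B:\sN\to[0,\infty)$ be nondecreasing.
\begin{itemize}
\item If $\sum_nB(n)/n^3<\infty$, then $D_n\to0$ almost surely for every pairwise Gaussian sequence with $\Delta(n)\le B(n)$ for all $n$.
\item If the series diverges, there is such a sequence with $\limsup_nD_n\ge1/6$ almost surely.
\end{itemize}
\end{thm}

The first part is the standard second moment strong law (see Lyons \cite{Lyo}), and the point is its converse. Thus the exponent $3+\epsilon$ in \cite[Theorem 2]{Hou} can be lowered to $1+\epsilon$, while for pairwise Gaussian sequences it cannot be lowered to $1$. Our last theorem gives the worst almost sure rate when $\Delta(n)=O(n)$.

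\begin{thm}\label{thmrate}
Let $\psi:\sN\to(0,\infty)$ be nondecreasing.
\begin{itemize}
\item If $\displaystyle\sum_n\frac{(\ln n)^{2d+2}}{n\psi(n)^2}<\infty$, then $\sqrt nD_n/\psi(n)\to0$ almost surely for every pairwise Gaussian sequence with $\Delta(n)=O(n)$.
\item If the series diverges, there is a pairwise independent standard Gaussian sequence with $\limsup_n\sqrt nD_n/\psi(n)=\infty$ almost surely.
\end{itemize}
\end{thm}

For $d=1$ the critical rate is $n^{-1/2}(\ln n)^{5/2}$. Erd\H{o}s and Koksma \cite{EK} and Cassels \cite{Cas} obtained the exponent $5/2+\epsilon$ for the discrepancy of almost every dilate of an increasing integer sequence. Baker \cite{Bak} lowered it to $3/2+\epsilon$ in that setting. Theorem \ref{thmrate} shows that pairwise independence allows no such improvement.

Here are two further consequences for $d=1$.\\

\noindent\textbf{Confidence bands} \; Fix $\alpha\in(0,1)$. By Eq.~\eqref{tail}, the narrowest band $\widehat F_n\pm x$ with coverage at least $1-\alpha$ throughout $\cG_1(\delta)$ has
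\[
x\sim\frac1{2\pi}\sqrt{\frac\delta\alpha}\,\ln\frac1\delta\qquad(\delta\to0).
\]

\noindent\textbf{Rough kernels} \; A H\"older function of exponent greater than $1/2$ has an absolutely convergent Fourier series, and this can fail at exponent $1/2$ \cite[Chapter VI]{Zyg}. So $1/2$ is the critical smoothness in Theorem \ref{thmkernel}. The lower bound also applies to the nonperiodic process of \cite{Hou}. Let $\ell_0$ be continuous and supported in $[-\frac12,\frac12]$, with periodization $\ell$. For $t\in[\frac12,\frac32]$ and $u\in[0,1]$ we have $\ell(t-u)=\ell_0(t-u)+\ell_0(t-1-u)$. Hence the best constant for $\ell_0$ over pairwise Gaussian sequences is at least $\frac12\sum_{k\ne0}|\widehat\ell(k)|$.

\section{Finite Sample Bounds for Pairwise Gaussian Sequences}\label{fsb}

The upper bounds use normality only through the following form of Gebelein's inequality \cite{Geb}, which also underlies \cite{Hou,HS}.

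\begin{lem}\label{lemvar}
Let $X_1,\dots,X_n$ be pairwise Gaussian, and let $r_i=\sum_{j\le n}\rho_{ij}$. For bounded functions $g_i$,
\[
\E\Big|\sum_{i\le n}\Big(g_i(U_i)-\int g_i\Big)\Big|^2\le\sum_{i\le n}r_i\|g_i\|_2^2.
\]
In particular, $\|\frac1n\sum_ig(U_i)-\int g\|_\PP\le\sqrt{\delta_n}\,\|g\|_2$.
\end{lem}

\begin{proof}
After separate orthogonal transformations of $X_i$ and $X_j$, their cross-covariance is diagonal with entries in $[0,\rho_{ij}]$. The $d$ pairs of coordinates are then independent. Expand in products of Hermite polynomials. By Eq.~\eqref{hermite}, the covariance of $g_i(U_i)$ and $g_j(U_j)$ has modulus at most $\rho_{ij}\|g_i\|_2\|g_j\|_2\le\frac12\rho_{ij}(\|g_i\|_2^2+\|g_j\|_2^2)$. Sum over $i,j$, and note that $\sum_ir_i=n^2\delta_n$.
\end{proof}

The same sum over a hyperbolic cross governs the upper and the lower bounds. For $q\in\sN$ and $R\ge1$, let $\Gamma_q(R)=\{k\in\sN^q:k_1\cdots k_q\le R\}$ and
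\[
H_q(R)=\sum_{k\in\Gamma_q(R)}\prod_{r=1}^q\frac1{\pi k_r},\qquad H_q(R;\theta)=\sum_{k\in\Gamma_q(R)}\prod_{r=1}^q\frac{1-\cos2\pi k_r\theta_r}{\pi k_r}.
\]

\begin{lem}\label{lemcross}
We have $|\Gamma_q(R)|\le R(1+\ln R)^{q-1}$ and
\[
H_q(R)=\frac1{q!}\Big(\frac{\ln R}\pi\Big)^q+O\big((1+\ln R)^{q-1}\big).
\]
Suppose that $\Theta$ has independent coordinates, each uniform on $\sT$ or on a grid $\{1/T,\dots,T/T\}$ with $T>2R$. Then $\|H_q(R;\Theta)-H_q(R)\|_\PP\le C(1+\ln R)^{q-1}$.
\end{lem}

\begin{proof}
Given $k_1,\dots,k_{q-1}$, there are at most $R/(k_1\cdots k_{q-1})$ choices of $k_q$. This gives the first bound. The second follows by induction from $H_q(R)=\sum_{k\le R}H_{q-1}(R/k)/(\pi k)$, with $H_0=1$, and the integral comparison
\[
\sum_{k\le R}\frac{(\ln(R/k))^{q-1}}{k}=\frac{(\ln R)^q}q+O\big((1+\ln R)^{q-1}\big).
\]
Finally, $H_q(R;\Theta)-H_q(R)$ is a linear combination of the orthogonal variables $\prod_{r\in S}\cos2\pi k_r\Theta_r$, with $S\ne\emptyset$ and $1\le k_r\le R$. The coefficient of such a variable has modulus at most $(1+\ln R)^{q-1}\prod_{r\in S}k_r^{-1}$. Summing the squares finishes the proof.
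\end{proof}

We prove the upper bound for general random measures, so that time can later be treated as one more coordinate. Dyadic boxes provide the brackets, and Fourier coefficients provide the constant.

\begin{lem}\label{lemupper}
Let $\mu$ be a random probability measure on $[0,1)^q$, and let $\nu=\mu-\lambda$. Suppose that $\|\nu(g)\|_\PP\le\sqrt\delta\,\|g\|_2$ for all bounded $g$. Then for $0<y\le y_0(q)$ there is a random variable $Z\ge0$ with
\[
\sup_t|\nu([0,t])|\le Cy\Big(\ln\frac1y\Big)^{q-1}+Z,\qquad\|Z\|_\PP\le\sqrt\delta\,\big(A_q(y)+C\varrho_q(y)\big).
\]
\end{lem}

\begin{proof}
By taking limits it suffices to treat the boxes $B=[0,t)$ with $t\in[0,1)^q$. Let $J=\lceil\log_2(1/y)\rceil$.

For $s\in[0,1)$ and $j\ge1$, take the half-open dyadic interval of length $2^{1-j}$ containing $s$, and let $I_j(s)$ be its half that does not contain $s$. These intervals are disjoint, and each lies on one side of $s$. Hence the boxes $\prod_rI_{j_r}(t_r)$, $j\in\sN^q$, are disjoint, and each is contained in $B$ or disjoint from $B$. The box of shape $j$ has volume $2^{-|j|}$, where $|j|=\sum_rj_r$.

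Among the boxes with $|j|\le J$, let $B^-$ be the union of those contained in $B$, and let $B^+$ be the complement of the union of the others. Then $B^-\subset B\subset B^+$ and
\[
\lambda(B^+\setminus B^-)=\epsilon:=\sum_{|j|>J}2^{-|j|}\le CJ^{q-1}2^{-J}.
\]
Since $\mu\ge0$, we get $|\nu(B)|\le\epsilon+\max_\pm|\nu(B^\pm)|$.

Put $R=2^J/J^{q-1}$ and $\Lambda=\{k\in\sZ^q:\prod_r\max(1,|k_r|)\le R\}$. Then $0\in\Lambda$, and $|\Lambda|\le3^q|\Gamma_q(R)|\le C2^J$. We split
\begin{equation}\label{split}
\nu(B^\pm)=\nu(P_\Lambda\one_B)+\nu\big(P_\Lambda(\one_{B^\pm}-\one_B)\big)+\nu\big((I-P_\Lambda)\one_{B^\pm}\big)
\end{equation}
and bound each term by a random variable that does not depend on $t$.

\emph{First term.} The Fourier coefficient of $\one_{[0,t_r)}$ is $t_r$ for $k_r=0$, and otherwise it is
\[
\frac1{2\pi ik_r}-\frac{e(-k_rt_r)}{2\pi ik_r}.
\]
So $\nu(P_\Lambda\one_B)$ is a sum of $3^q$ pieces, indexed by partitions $(S_0,S_1,S_2)$ of the coordinates. On $S_0$ we have $k_r=0$, on $S_1$ we take the first fraction, and on $S_2$ we take the second. The modulus of a piece is at most
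\[
\sum_{(k_r)_{r\in S_2}}\ \prod_{r\in S_2}\frac1{2\pi|k_r|}\ \bigg|\nu\bigg(\sum_{(k_r)_{r\in S_1}}e_k\prod_{r\in S_1}\frac1{2\pi ik_r}\bigg)\bigg|,
\]
where the sums run over nonzero integers such that $k\in\Lambda$. The function inside $\nu$ has $L^2$ norm at most $1$. Thus this expression has norm at most $\sqrt\delta H_q(R)$ if $S_2$ contains all coordinates, and at most $C\sqrt\delta J^{q-1}$ otherwise. By Lemma \ref{lemcross}, the total is at most $\sqrt\delta(A_q(y)+CJ^{q-1})$.

\emph{Second term.} Its modulus is at most $\epsilon\sum_{k\in\Lambda}|\nu(e_k)|$. This has norm at most $\epsilon|\Lambda|\sqrt\delta\le C\sqrt\delta J^{q-1}$.

\emph{Third term.} Since $(I-P_\Lambda)1=0$, its modulus is at most
\begin{equation}\label{third}
\sum_{|j|\le J}\Big(\sum_{Q\text{ of shape }j}\big|\nu((I-P_\Lambda)\one_Q)\big|^2\Big)^{1/2},
\end{equation}
where $Q$ runs over all $2^{|j|}$ dyadic boxes of that shape. The indicator of an interval of length $2^{-s}$ has Fourier coefficients $a_k$ with $|a_k|\le\min(2^{-s},1/|k|)$. Hence $\sum_k\max(1,|k|)^{1/2}|a_k|^2\le C2^{-s/2}$. Multiplying over the coordinates gives
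\[
\|(I-P_\Lambda)\one_Q\|_2^2\le2^{-|j|}\min\big\{1,C(2^{|j|}/R)^{1/2}\big\}.
\]
The norm of \eqref{third} is therefore at most
\[
C\sqrt\delta\sum_{s\le J}s^{q-1}\min\{1,(2^s/R)^{1/4}\}\le C\sqrt\delta J^{q-1}\big(1+\ln(2^J/R)\big)\le C\sqrt\delta\,\varrho_q(y).
\]
Let $Z$ be the sum of the bounds for the three terms in Eq.~\eqref{split}.
\end{proof}

We now begin the construction. Call $\Lambda\subset\sZ^d\cap[-m,m]^d$ \emph{$m$-admissible} if $\Lambda=-\Lambda$, $0\notin\Lambda$ and $|\Lambda|\le\sqrt m$. For such a set, put
\[
\sigma(g)^2=\|g-P_\Lambda g\|_2^2+m^{-1/4}\|g\|_2^2.
\]
The next lemma produces points that follow a density $1+f$. At frequencies in $\Lambda$ they have much less noise than independent points. At all other nonzero frequencies they are exactly uncorrelated.

\begin{lem}\label{lemfeedback}
Let $m\ge m_0(d)$, and let $\Lambda$ be $m$-admissible. Let $f=P_\Lambda f$ be real, with $|f|\le\frac12$. There are random points $V_1,\dots,V_m\in\sT^d$ with the following properties.
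\begin{itemize}
\item[(a)] $\E[e_k(V_i)\mid V_1,\dots,V_{i-1}]=0$ for every $k\notin\Lambda\cup\{0\}$.
\item[(b)] For every bounded $g$ we have $\sum_ig(V_i)-m\int g(1+f)=M(g)+N(g)$, where
\[
\E M(g)=0,\qquad\|M(g)\|_\PP\le\sqrt{2m}\,\sigma(g),\qquad\|N(g)\|_\PP\le\sigma(g)/m.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $a=m^{-3/4}$ and $K=\sum_{k\in\Lambda}e_k$. Start from the function $W_0=0$. Given the past, put $\chi_i=\one(\|aW_{i-1}\|_\infty\le\frac12)$, draw $V_i$ from the density
\[
p_i=1+f-a\chi_iW_{i-1},
\]
and set
\[
\xi_i=K(\cdot-V_i)-(p_i-1),\qquad W_i=(1-a)W_{i-1}+\xi_i=\sum_{j\le i}(1-a)^{i-j}\xi_j.
\]
By induction, $p_i-1$ and $W_i$ are real and have spectrum in $\Lambda$. Since $0\le p_i\le2$, the function $p_i$ is indeed a density, and (a) holds.

We first show that the feedback is rarely switched off. The conditional mean of $K(x-V_i)$ is $p_i(x)-1$, so the $\xi_i(x)$ are martingale differences. Their conditional variances are at most $2\|K\|_2^2=2|\Lambda|$. The Fourier coefficients of $\xi_i$, and hence those of $aW_i$, have modulus at most $2$. It follows that $aW_i(x)$ is a sum of martingale differences bounded by $2a|\Lambda|\le2m^{-1/4}$, whose conditional variances add up to at most $2a|\Lambda|\le 2m^{-1/4}$.

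Freedman's inequality \cite{Fre} says that a sum of martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $s>0$ with probability at most $\exp(-s^2/(2bs+2v))$. Therefore
\[
\PP(|aW_i(x)|>1/4)\le2\exp(-m^{1/4}/80).
\]
The function $aW_i$ is Lipschitz with constant $Cm^{3/2}$. A union bound over $i$ and over a net of $Cm^{3d/2}$ points gives
\begin{equation}\label{off}
\PP(\chi_i=0\text{ for some }i\le m)\le Cm^{1+3d/2}\exp(-m^{1/4}/80).
\end{equation}

Now let $\eta_j(g)=g(V_j)-\int gp_j$. These are martingale differences with $\E|\eta_j(g)|^2\le2\|g\|_2^2$. Since $K$ is even, $\int g\xi_j=\eta_j(P_\Lambda g)$. Also,
\[
a\sum_{i=1}^mW_{i-1}=\sum_{j=1}^m\big(1-(1-a)^{m-j}\big)\xi_j.
\]
The sum in (b) equals $\sum_i\eta_i(g)-a\sum_i\chi_i\int gW_{i-1}$. It is therefore $M(g)+N(g)$, with
\[
M(g)=\sum_{j=1}^m\eta_j\big(g-P_\Lambda g+(1-a)^{m-j}P_\Lambda g\big),\qquad N(g)=a\sum_{i=1}^m(1-\chi_i)\int gW_{i-1}.
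\]
By orthogonality, $\E|M(g)|^2\le2m\|g-P_\Lambda g\|_2^2+2a^{-1}\|P_\Lambda g\|_2^2\le2m\sigma(g)^2$. Finally, $|N(g)|\le2m^{3/2}\|g\|_2\le2m^{13/8}\sigma(g)$, and $N(g)$ vanishes outside the event in Eq.~\eqref{off}. This proves (b) for large $m$.
\end{proof}

The following lemma turns these points into an exactly pairwise independent sample. It allows $T$ blocks with different target densities; only Theorem \ref{thmrate} needs $T>1$. For a function on $G=\sZ_T\times\sT^d$, write
\[
\widehat f(l,k)=\frac1T\sum_{b\in\sZ_T}\int f(b,x)\,e(-lb/T-k\cdot x)\,dx.
\]

\begin{lem}\label{lemreal}
Let $m\ge m_0(d)$, $1\le T\le m$ and $n=Tm$, and let $\Lambda$ be $m$-admissible. Let $f:G\to[-\frac12,\frac12]$ satisfy $f(b,\cdot)=P_\Lambda f(b,\cdot)$ for all $b$. Suppose that $0<\alpha\le1$ and
\begin{equation}\label{budget}
\sqrt{\alpha n}\,\max_{l,k}|\widehat f(l,k)|\le1-2m^{-1/8}.
\end{equation}
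Then there are pairwise independent uniform points $U_{b,i}\in\sT^d$ $(b\in\sZ_T,\ i\le m)$, an event $\cE$ with $\PP(\cE)\ge\alpha(1-3m^{-1/2})$, and a random element $\Theta$ that is uniform on $G$ given $\cE$, with the following property. For every $\theta\in G$, every $\mathcal B\subset\sZ_T$ and every bounded $g$,
\begin{equation}\label{track}
\E\bigg[\Big|\sum_{b\in\mathcal B}\Big(\sum_{i\le m}g(U_{b,i})-m\int g(x)\big(1+f((b,x)-\theta)\big)dx\Big)\Big|^2\ \bigg|\ \cE,\ \Theta=\theta\bigg]\le4n\sigma(g)^2.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a criterion for pairwise independence.} Call the law of an array $(U_{b,i})$ symmetric if it is invariant under common translations of all points, cyclic shifts of $b$, and permutations within each block. Under a symmetric law every point is uniform. For $(b,i)\ne(b',i')$, the expectation $\E e(k\cdot U_{b,i}-k'\cdot U_{b',i'})$ vanishes if $k\ne k'$, and has the form $c_k(b-b')$ if $k=k'$. Put
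\[
S(l,k)=\frac1n\E\Big|\sum_{b,i}e(lb/T)e_k(U_{b,i})\Big|^2=1+\sum_{h\in\sZ_T}\big(m-\one(h=0)\big)c_k(h)e(lh/T).
\]
By Fourier inversion, a symmetric law is pairwise independent if $S(l,k)=1$ for all $l$ and all $k\ne0$. Note that $S$ is linear in the law, and that $S(-l,-k)=S(l,k)$.

\emph{Step 2: a law with $S\le1$.} Toss a coin with success probability $\alpha$. Generate independent blocks $(V_{b,i})_{i\le m}$ by Lemma \ref{lemfeedback}, with targets $f(b,\cdot)$ on success and $0$ on failure. Let $M_b,N_b$ be the error terms of block $b$. Given the coin, the $M_b(g)$ are independent and centered. So for any numbers $|z_b|\le1$, conditionally on the coin,
\begin{equation}\label{noise}
\Big\|\sum_bz_b\big(M_b(g)+N_b(g)\big)\Big\|_\PP\le(\sqrt{2n}+1)\sigma(g)\le2\sqrt n\,\sigma(g).
\end{equation}
Choose an independent uniform $\Theta=(\Theta_0,\Theta')\in G$. Move block $b$ to position $b+\Theta_0$, translate all points by $\Theta'$, and permute each block independently and uniformly. The resulting law $\mathcal L$ is symmetric, and these operations do not change the moduli in the definition of $S$.

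For $k\notin\Lambda\cup\{0\}$, Lemma \ref{lemfeedback}(a) gives $S(l,k)=1$. For $k\in\Lambda$ we have $\sigma(e_k)=m^{-1/8}$, so Eq.~\eqref{budget} and Eq.~\eqref{noise} give
\[
\sqrt{S(l,k)}\le\sqrt{\alpha n}\,|\widehat f(-l,-k)|+2m^{-1/8}\le1.
\]
Let $u(l,k)=1-S(l,k)\in[0,1]$ be the deficit of $\mathcal L$, and let $u(k)=\sum_lu(l,k)\le T$.

\emph{Step 3: filling the deficit.} Let $\Lambda^+$ contain one element of each pair $\pm k$ in $\Lambda$. For $k\in\Lambda^+$ and $l\in\sZ_T$, define a law $\mathcal L_{l,k}$ as follows. Choose $\omega$ uniformly in $[0,1]$, and then draw all points independently, using the density $1+\cos2\pi(lb/T+k\cdot x+\omega)$ in block $b$. This law is symmetric. It has $c_k(h)=\frac14e(-lh/T)$, and $c_{k'}=0$ for $k'\notin\{0,k,-k\}$. Hence under $\mathcal L_{l,k}$,
\[
S(l',k)-1=\tfrac14\big(n\one(l'=l)-1\big).
\]
Take the nonnegative weights
\[
w(l,k)=\frac4n\Big(u(l,k)+\frac{u(k)}{n-T}\Big).
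\]
They satisfy
\[
\sum_lw(l,k)=\frac{4u(k)}{n-T}\le\frac4{m-1},\qquad\sum_lw(l,k)\,\frac{n\one(l'=l)-1}4=u(l',k).
\]
Their total $w$ over $l\in\sZ_T$ and $k\in\Lambda^+$ is at most $2|\Lambda|/(m-1)\le3m^{-1/2}$. The mixture
\[
\frac1{1+w}\Big(\mathcal L+\sum_{l,k}w(l,k)\mathcal L_{l,k}\Big)
\]
has $S(l,k)=1$ for all $k\ne0$. By Step 1 it is pairwise independent.

Let $\cE$ be the event that the component $\mathcal L$ is selected and its coin succeeds. Then $\PP(\cE)=\alpha/(1+w)$. Since $\sigma$ is translation invariant, Eq.~\eqref{track} follows from Eq.~\eqref{noise}.
\end{proof}

The vectors $\Phi^{-1}(U_{b,i})$ are standard Gaussian and pairwise independent, so they have $\Delta=0$. It remains to choose $f$. We will use the identity
\begin{equation}\label{sine}
\int_0^\theta2\sin2\pi k(x-\theta)\,dx=-\frac{1-\cos2\pi k\theta}{\pi k}.
\end{equation}

\begin{lem}\label{lemlower}
Let $n\ge n_0(d)$ and $n^{-1/2}\le\beta\le\beta_0(d)$. There are $n$ pairwise independent standard Gaussian vectors, an event $\cE$ and a random variable $Y$ such that
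\[
\PP(\cE)\ge\frac{1-Cn^{-1/8}}{n\beta^2},\qquad D_n\ge\beta\big(A_d(\beta)-Y\big)\ \text{ on }\cE,\qquad\E[Y^2\mid\cE]\le C\varrho_d(\beta)^2.
\]
\end{lem}

\begin{proof}
Take $R=2^{-d-1}\beta^{-1}(1+\ln\frac1\beta)^{1-d}$ and
\[
f(x)=\beta\sum_{k\in\Gamma_d(R)}\prod_{r=1}^d2\sin2\pi k_rx_r.
\]
Its spectrum $\Lambda$ has $2^d|\Gamma_d(R)|\le1/(2\beta)$ elements, and each nonzero Fourier coefficient has modulus $\beta$. So $\Lambda$ is $n$-admissible and $|f|\le\frac12$. Apply Lemma \ref{lemreal} with $T=1$ and $\alpha=(1-2n^{-1/8})^2/(n\beta^2)$.

Given $\cE$ and $\Theta=\theta$, take $g=\one_{[0,\theta]}$, so that $\sigma(g)^2\le2$. By Eq.~\eqref{sine},
\[
\Big|\int g(x)f(x-\theta)\,dx\Big|=\beta H_d(R;\theta).
\]
By Eq.~\eqref{track}, $D_n$ is at least this number minus an error with conditional second moment at most $8/n\le8\beta^2$. Lemma \ref{lemcross} gives $H_d(R)=A_d(\beta)+O(\varrho_d(\beta))$, and it bounds the conditional $L^2$ norm of $H_d(R;\Theta)-H_d(R)$ by $C\varrho_d(\beta)$. Collecting these three errors into $Y$ proves the lemma.
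\end{proof}

\section{Proof of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thmmean}]
By Lemma \ref{lemvar}, Lemma \ref{lemupper} applies to the empirical measure of $U_1,\dots,U_n$ for every member of $\cG_d(\delta)$. The choice $y=\sqrt\delta$ gives the upper bound in Eq.~\eqref{mean}, whose main term is $\sqrt\delta A_d(\sqrt\delta)$. The choice $y=x(\ln\frac1x)^{-d}$ gives
\[
D_n\le o(x)+Z,\qquad\|Z\|_\PP\le(1+o(1))\sqrt\delta A_d(x),
\]
uniformly in $\delta$. Markov's inequality for $Z^2$ gives the upper bound in Eq.~\eqref{tail}.

For the lower bounds, let $n=\lceil1/\delta\rceil$. Lemma \ref{lemlower} with $\beta=n^{-1/2}$ gives
\[
\E D_n\ge(1-Cn^{-1/8})\,n^{-1/2}\big(A_d(n^{-1/2})-C\varrho_d(n^{-1/2})\big).
\]
Since $n\delta=1+O(\delta)$, this completes the proof of Eq.~\eqref{mean}.

For Eq.~\eqref{tail}, consider any sequence of pairs $(x,\delta)$ with $x\to0$. By passing to subsequences, we may assume that $n$ is bounded or that $n\to\infty$. The first marginal of $\widehat F_n$ has a jump of size at least $1/n$, so $D_n\ge1/(2n)$ always. This settles the bounded case.

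Suppose that $n\to\infty$. Fix $\epsilon>0$ and apply Lemma \ref{lemlower} with
\[
\beta=\max\big\{n^{-1/2},\ (1+\epsilon)x/A_d(x)\big\}\to0.
\]
The function $yA_d(y)$ is increasing near $0$, so $\beta A_d(\beta)\ge(1+\epsilon-o(1))x$. Since $\varrho_d(\beta)=o(A_d(\beta))$, we get $\PP(D_n\ge x\mid\cE)\to1$. Therefore
\[
\PP(D_n\ge x)\ge\frac{1-o(1)}{n\beta^2}\ge\frac{1-o(1)}{(1+\epsilon)^2}\min\Big\{1,\frac{\delta A_d(x)^2}{x^2}\Big\}.
\]
As $\epsilon$ is arbitrary, Eq.~\eqref{tail} follows.
\end{proof}

For a general kernel, we match the phases of $f$ to those of the kernel.

\begin{proof}[Proof of Theorem \ref{thmkernel}]
We may assume that $\int\ell=0$. If the series converges, then
\[
\sup_t|\widehat Q_n(t)|\le\sum_{k\ne0}|\widehat\ell(k)|\,\Big|\frac1n\sum_ie_{-k}(U_i)\Big|,
\]
and Lemma \ref{lemvar} gives the upper bound.

Conversely, fix a finite set $\Lambda=-\Lambda$ on which $\widehat\ell$ does not vanish. Let $\beta=(1-2n^{-1/8})/\sqrt n$ and
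\[
f=\beta\sum_{k\in\Lambda}\frac{\overline{\widehat\ell(k)}}{|\widehat\ell(k)|}\,e_k.
\]
For large $n$, Lemma \ref{lemreal} applies with $T=\alpha=1$. Given $\cE$ and $\Theta=\theta$, take $g(x)=\ell(\theta-x)$. Then $\int g(x)f(x-\theta)dx=\beta\sum_{k\in\Lambda}|\widehat\ell(k)|$. So Eq.~\eqref{track} gives
\[
\liminf_{n\to\infty}\sqrt n\,\E\sup_t|\widehat Q_n(t)|\ge\sum_{k\in\Lambda}|\widehat\ell(k)|-2\|\ell-P_\Lambda\ell\|_2.
\]
These samples have $\delta_n=1/n$. Now let $\Lambda$ increase to the spectrum of $\ell$.
\end{proof}

The two almost sure examples consist of independent groups of observations. Group $j\ge1$ occupies the indices $2^j<i\le2^{j+1}$. Any observation that is not specified is standard Gaussian and independent of all the others.

\begin{proof}[Proof of Theorem \ref{thmas}]
By monotonicity, $\sum_nB(n)/n^3$ converges exactly when $\sum_j4^{-j}B(2^j)$ does.

Suppose that it converges. Fix $\gamma>1$ and let $n_i=\lceil\gamma^i\rceil$. Each dyadic range contains a bounded number of the $n_i$, so $\sum_i\delta_{n_i}<\infty$. By Lemma \ref{lemvar} and the Borel--Cantelli lemma, $\widehat F_{n_i}(t)\to t_1\cdots t_d$ almost surely for each $t$. Since $n\widehat F_n(t)$ is nondecreasing in $n$, all limit points of $\widehat F_n(t)$ are within a factor $\gamma$ of this value. Letting $\gamma\downarrow1$ along a sequence, we get almost sure convergence at all rational $t$. The limit is a continuous distribution function, so the convergence is uniform.

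Suppose that the series diverges. Put $u_j=B(2^j)-B(2^{j-1})$ and $s_j=\min(1,4^{-j}u_j)$. Exchanging the order of summation shows that $\sum_j4^{-j}u_j=\infty$, and hence $\sum_js_j=\infty$. Let $k_j$ be the least power of two that is at least $\min(2^j,1/s_j)$, where $1/0=\infty$. Then $1/k_j\ge s_j/2$.

Write $k_j=2^r$, and choose $(z_0,z)$ uniformly in $\mathbb F_2\times\mathbb F_2^r$. The $k_j$ signs $(-1)^{z_0+z\cdot v}$, $v\in\mathbb F_2^r$, are uniform and pairwise independent. They all equal $1$ with probability $1/(2k_j)$. Take $k_j$ independent standard Gaussian vectors, independent of $(z_0,z)$, and replace the signs of their first coordinates by these signs. Form group $j$ by repeating each of the resulting vectors $2^j/k_j$ times.

Any two observations are equal or independent, so the sequence is pairwise Gaussian. Group $j$ contributes nothing to $\Delta$ if $k_j=2^j$, and at most $4^j/k_j\le u_j$ otherwise. Thus for $2^j<n\le2^{j+1}$,
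\[
\Delta(n)\le u_1+\dots+u_j\le B(2^j)\le B(n).
\]
By the second Borel--Cantelli lemma, almost surely infinitely many groups have only positive first coordinates. For such a group, the point $t=(\frac12,1,\dots,1)$ gives
\[
2^{j-1}\le2^jD_{2^j}+2^{j+1}D_{2^{j+1}}.
\]
So one of these two distances is at least $1/6$.
\end{proof}

In the last theorem, time acts as an additional coordinate and contributes one more logarithm.

\begin{proof}[Proof of Theorem \ref{thmrate}]
The series converges exactly when $\sum_jj^{2d+2}/\psi(2^j)^2$ does.

\emph{Convergent case.} Choose $\kappa\ge1$ with $n+\Delta(n)\le\kappa n$ for all $n$. Fix a large $n$, and let $r_i$ be as in Lemma \ref{lemvar}. Divide $[0,1)$ into consecutive intervals $I_1,\dots,I_n$ of lengths $|I_i|=r_i/\sum_jr_j\ge1/(\kappa n)$. For a bounded function $g$ on $[0,1)^{1+d}$, put
\[
g_i(x)=\frac1{|I_i|}\int_{I_i}g(s,x)\,ds,\qquad\nu(g)=\frac1{\kappa n}\sum_{i\le n}\Big(g_i(U_i)-\int g_i\Big).
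\]
The lower bound on $|I_i|$ shows that $\nu+\lambda$ is a probability measure. By Lemma \ref{lemvar} and Jensen's inequality,
\[
\E|\nu(g)|^2\le\frac{\sum_jr_j}{(\kappa n)^2}\sum_i|I_i|\,\|g_i\|_2^2\le\frac{\|g\|_2^2}n.
\]
Boxes whose first side is $I_1\cup\dots\cup I_i$ give $iD_i\le\kappa n\sup_t|\nu([0,t])|$. Lemma \ref{lemupper} with $q=d+1$ and $y=n^{-1/2}$ now yields
\[
\Big\|\max_{i\le n}iD_i\Big\|_\PP\le C\kappa\sqrt n\,(\ln n)^{d+1}.
\]
Consequently
\[
\sum_j\E\max_{2^j<i\le2^{j+1}}\frac{iD_i^2}{\psi(i)^2}<\infty,
\]
and these maxima tend to $0$ almost surely.

\emph{Divergent case.} Let $s_j=\min\{1,j^{2d+2}/\psi(2^{j+1})^2\}$, so that $\sum_js_j=\infty$. Put $\alpha_j=s_j/(1+s_1+\dots+s_j)$. Then $\alpha_j=o(s_j)$, and $\sum_j\alpha_j=\infty$ by the Abel--Dini theorem. We specify group $j$ only when $j$ is large and $\alpha_j\ge j^{-2}$. The sum of $\alpha_j$ over these $j$ still diverges.

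For such a $j$, put
\[
n=2^j,\qquad T=2^{\lfloor j/3\rfloor},\qquad m=n/T,\qquad R=n^{1/4},\qquad\beta=\frac1{2\sqrt{\alpha_jn}}\le\frac j{2\sqrt n}.
\]
Define
\[
\varphi_l(b)=T\int_{(b-1)/T}^{b/T}2\sin2\pi ls\,ds,\qquad f(b,x)=\beta\sum_{(l,k)\in\Gamma_{d+1}(R)}\varphi_l(b)\prod_{r=1}^d2\sin2\pi k_rx_r.
\]
The function $\varphi_l$ is a combination of $e(\pm lb/T)$ with coefficients of modulus at most $1$. These characters are distinct for $l\le R<T/2$, so $\max|\widehat f|\le\beta$. For large $j$, Lemma \ref{lemcross} shows that $|f|\le\frac12$ and that the spectrum in $x$ has at most $n^{1/3}\le\sqrt m$ elements. So Lemma \ref{lemreal} applies with $\alpha=\alpha_j$. Let group $j$ consist of the vectors $\Phi^{-1}(U_{b,i})$, listed in the order $b=1,\dots,T$.

Condition on $\cE$ and on $\Theta=(\theta_0,\theta')$, with $\theta_0\in\{1,\dots,T\}$. Take $\mathcal B=\{1,\dots,\theta_0\}$ and $g=\one_{[0,\theta']}$. The integrals defining $\varphi_l(b-\theta_0)$ are over consecutive intervals, so Eq.~\eqref{sine} gives
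\[
\Big|m\sum_{b\in\mathcal B}\int g(x)f(b-\theta_0,x-\theta')\,dx\Big|=n\beta\,H_{d+1}\big(R;(\theta_0/T,\theta')\big).
\]
The error in Eq.~\eqref{track} has second moment at most $8n$. By Lemma \ref{lemcross}, $H_{d+1}(R)\ge cj^{d+1}$, and the fluctuation due to $\Theta$ is $O(j^d)$ in $L^2$. Now use Chebyshev's inequality. With probability at least $\alpha_j/2$, some initial segment of group $j$ has a count in some box $[0,t]$ that differs from $t_1\cdots t_d$ times its length by at least $cj^{d+1}\sqrt{n/\alpha_j}$.

If this segment ends at index $i$, the difference is at most $nD_n+iD_i$. Hence on this event
\[
\max_{n\le i\le2n}\frac{\sqrt i\,D_i}{\psi(i)}\ge\frac{c\,j^{d+1}}{\sqrt{\alpha_j}\,\psi(2^{j+1})}\ge c\sqrt{\frac{s_j}{\alpha_j}}\to\infty.
\]
The event concerning the segment depends only on group $j$. These events are therefore independent, and almost surely infinitely many of them occur. The whole sequence is pairwise independent, which completes the proof.
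\end{proof}

\section{Discussion}\label{disc}

The results above describe what can be deduced from $\Delta(n)$ and the normality of pairs. In dimension one, the cube root in \cite{Hou} can be replaced by a square root times one logarithm. Neither that logarithm nor its coefficient $1/(2\pi)$ can be reduced. The upper bounds use only Lemma \ref{lemvar}, so they hold for arbitrary uniform points $U_i$ if $\rho_{ij}$ is read as their maximal correlation. The lower bounds in Theorems \ref{thmmean}, \ref{thmkernel} and \ref{thmrate} apply to every model that constrains only the laws of pairs and allows the pairs to be independent.\\

Our upper bounds hold in particular for jointly Gaussian sequences, but we do not claim that they are optimal in that smaller class. The examples show that any improvement of the leading terms or of the integral tests for that class must use the joint law of at least three observations. Within the pairwise class, we have not determined whether the factor $\ln\ln(1/\delta)$ in the remainder of Eq.~\eqref{mean} is needed when $d\ge2$.

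\end{document}
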